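# A log-Lipschitz threshold in the maximum principle for flows with quadratic cost

Claude

*Autonomous unpublished manuscript*

In Sussmann's maximum principle for systems of flows, the adjoint vector may be discontinuous or unbounded. We determine for which moduli of continuity of the dynamics these singularities can reach the optimal control. We treat normal minimizers of time-dependent control-affine problems with quadratic running cost, assuming that the reference flow is differentiable along the trajectory on a time set of full measure. If the vector fields are log-Lipschitz in time and state, the control is Hölder continuous with every exponent below 1. For every modulus $\mu$ that is not log-Lipschitz, there is a planar problem, with $C^\infty$ reference flow maps, whose optimal control and adjoint vector blow up on any prescribed closed nowhere dense set. The control can jump if and only if $\mu(r)/(r\log(1/r))\to\infty$ as $r\to0$. In that case every compactly supported function of positive Sobolev regularity that is smooth off a compact null set is an optimal control.

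## 1 Introduction

The adjoint vector of the Pontryagin Maximum Principle (PMP) has long served two purposes: it selects the candidates for optimality, and it passes its own regularity on to them. In the original theorem [1], and in Clarke's version for Lipschitz vector fields [2], it is absolutely continuous. For normal extremals of control-affine problems with quadratic cost, the maximization condition then makes the control continuous. Regularity theorems for constrained problems and more general costs can be found in [3] and [4].

Sussmann [5] (cf. also [6]) replaced the Lipschitz hypothesis by differentiability of the reference flow, and showed that the adjoint vector can then be singular. It jumps in Snell's refraction problem, where the vector fields are discontinuous. It becomes infinite in the reflected brachistochrone problem, where they are Hölder continuous with exponent $1/2$, although the control there stays bounded. These examples leave open whether his theorem can be supplemented by a regularity conclusion for vector fields closer to the Lipschitz class.

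We answer this question for control-affine systems with quadratic cost and normal minimizers. The theorem can be so supplemented for log-Lipschitz vector fields (Theorem 2). For any worse modulus, even boundedness fails (Theorem 3). If the modulus is worse at all small scales, we can prescribe jumps, poles $|t-t_0|^{-\gamma}$ with $\gamma<1/2$, and Cantor staircases (Theorem 4). In these examples the endpoint is free, the minimizer is unique, and the optimal control *equals* a component of the adjoint vector. Hence no other adjoint equation could produce a more regular normal multiplier. The components that the control does not see can be arbitrary functions of Baire class one, for every non-Lipschitz modulus (Theorem 5). Our examples depend on time, and we make no sharpness claim for autonomous or minimum time problems.

The closest earlier results concern problems in which the velocity can be varied in all directions. Scalar variational problems with smooth Lagrangians can have minimizers with infinite derivative [7], on any closed null set [8]. Sychëv showed that the singular set remains closed and null for Hölder Lagrangians (cf. [9]), and Gratwick and Preiss [9] showed that this partial regularity fails for continuous ones. Extremal curves of Hölder Riemannian and Lorentzian metrics have Hölder continuous velocities [10], [11]. So the log-Lipschitz class is not a threshold in that setting. Our examples can be taken Hölder of every order below 1, and the singular set in Theorem 3 can have positive measure. Smooth systems can have nonsmooth minimizers for a different reason, namely abnormality [12]; cf. [13] for integral Hölder estimates that cover that case.

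Our positive result uses the familiar comparison of a minimizer with its chords, as in [10] and [11], together with needle variations and Brouwer's theorem, as in [1] and [5]. The examples penalize departures from a chosen curve, as in [9]. The new ingredient is a flow that magnifies the penalty in a very short time while remaining differentiable.

The following heuristic explains the threshold. Averaging the control across a jump, on an interval of length $h$, saves energy of order $h$ and displaces the state by roughly $h^2$. The jump can survive only if the flow magnifies $h^2$ to $h$, and differentiability forces this to happen in a time that tends to zero. The time required is of order $\int_{h^2}^h dr/\mu(r)$, which is bounded below exactly when $\mu$ is log-Lipschitz.

## 2 Preliminaries on moduli, oscillation, and cones

*Conventions.* We write $\|\cdot\|$ for the norm of $L^2(0,1)$, and $C$ for constants that may change from line to line. Covectors are rows. Controls that agree almost everywhere are identified.

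*Moduli.* A *modulus* is a continuous, concave, nondecreasing function $\mu$ on $[0,\infty)$ with $\mu(0)=0$ and $\mu(r)>0$ for $r>0$. We put
$$k(r)=\frac{\mu(r)}{r}\quad(r>0),\qquad \lambda(r)=\frac{k(r)}{\log(1/r)}\quad(0<r<1/e).$$
All limits of $k$ and $\lambda$ are taken as $r\to0$. We call $\mu$ *log-Lipschitz* if $\limsup\lambda<\infty$. Since $k$ is nonincreasing,
$$k(\rho)\min(r,\rho)\le\mu(r)\le k(\rho)(r+\rho)\qquad\text{for all } r,\rho>0. \tag{1}$$

**Definition 1.** A map $A$ is *of class $C^\mu$* if it is bounded and $|A(p)-A(p')|\le C\mu(|p-p'|)$ for all $p,p'$. $\diamond$

Bounded Lipschitz maps are of class $C^\mu$ for every $\mu$.

**Lemma 1.** *Let $A$ and $Z$ be continuous real functions on $[0,1]\times\mathbb R$, with $A$ bounded and $|A|\le c\,\mu(|Z|)$. Suppose that, where $Z\ne0$, $A$ is locally Lipschitz and $|\nabla A|\le c\,k(|Z|)$ almost everywhere. Then $A$ is of class $C^\mu$.*

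*Proof.* For $r>0$, let $A_r=\operatorname{sgn}(A)\max(|A|-c\mu(r),0)$. This function is continuous, and $|Z|>r$ wherever $A_r\neq0$. So $A_r$ has Lipschitz constant at most $ck(r)$. Hence the values of $A$ at two points at distance $r$ differ by at most $3c\mu(r)$. $\diamond$

*Osgood's condition.* Let $\mu_0$ be a modulus equal to $r\log(1/r)\log\log(1/r)$ near $0$. By Osgood's theorem, vector fields of class $C^{\mu_0}$ have unique trajectories. Replacing $\mu$ by $\min(\mu,\mu_0)$ can only shrink the class $C^\mu$. It preserves each of the conditions $\limsup\lambda=\infty$ and $\lim\lambda=\infty$, and it does not change a log-Lipschitz modulus near $0$. In Sections 4 and 5 we therefore assume that $\mu\le\mu_0$.

*Mean oscillation.* If $u_I$ is the mean of $u$ on an interval $I$, we put
$$\operatorname{osc}(u,I)=\Big(\frac1{|I|}\int_I|u-u_I|^2\Big)^{1/2}.$$
Campanato's theorem [14] says that, if $0<\gamma\le1$ and $\operatorname{osc}(u,I)\le C|I|^\gamma$ for all $I$, then $u$ is Hölder continuous with exponent $\gamma$. We say that $u$ has a *jump* at $t$ if its essential one-sided limits at $t$ exist, are finite, and differ.

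*Cutoffs.* We fix a smooth even function $\beta$, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. We also fix a smooth odd function $\sigma$ with $\sigma(r)=r$ on $[-1,1]$, $0\le\sigma'\le1$ and $|\sigma|\le2$. We write $\sigma_\rho(r)=\rho\,\sigma(r/\rho)$.

*Approximating cones.* As in [5], a convex cone $\mathcal C$ is a *Boltyanskii approximating cone* to $S\subseteq\mathbb R^n$ at $\bar x$ if there are a convex cone $D$ in a Euclidean space, a linear map $\Lambda$ with $\Lambda D=\mathcal C$, and a continuous map $F$ from a neighborhood of $0$ in $D$ into $S$ such that $F(v)=\bar x+\Lambda v+o(|v|)$.

## 3 The main theorem

We consider the problem of minimizing
$$J(u)=\tfrac12\|u\|^2+\psi(\xi(1))$$
over $u\in L^2([0,1],\mathbb R^m)$, subject to
$$\dot\xi=f(t,\xi)+G(t,\xi)u,\qquad \xi(0)=\hat x,\qquad \xi(1)\in S\subseteq\mathbb R^n. \tag{2}$$
We assume that

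- (H1) $f$ and $G$ are of class $C^\mu$ on $[0,1]\times\mathbb R^n$, and $\psi$ is of class $C^1$;
- (H2) for every control, solutions of the differential equation are unique forward in time;
- (H3) $u_*$ is an optimal control, with trajectory $\xi_*$.

By (H1), (H2) and the Ascoli–Arzelà theorem, solutions depend continuously on the initial time, the initial state and the control. Let $\Phi_{t,s}$ be the flow of $u_*$. The differentiability hypothesis of [5] takes the form

- (H4) $E\subseteq[0,1]$ has full measure and contains $0$ and $1$, and $\Phi_{t,s}$ has a differential $M_{t,s}$ at $\xi_*(s)$ whenever $s\le t$ belong to $E$.

Let $\mathcal C$ be a Boltyanskii approximating cone to $S$ at $\xi_*(1)$, and let $\mathcal C^\dagger$ be the set of covectors that are nonpositive on $\mathcal C$.

**Definition 2.** A *multiplier* consists of a number $\omega_0\ge0$ and a field of covectors $\omega$ on $E$, the *adjoint vector*, such that $(\omega_0,\omega(1))\neq(0,0)$ and
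$$\omega(s)=\omega(t)M_{t,s},\qquad \omega(t)G(t,\xi_*(t))=\omega_0u_*(t)^{T}\ \text{ a.e.},\qquad -\omega(1)-\omega_0\nabla\psi(\xi_*(1))\in\mathcal C^\dagger. \qquad\diamond$$

These are the conditions of [5, Theorem 1] for needle variations, with the terminal cost moved into the transversality condition and nontriviality imposed at the final time. Our last assumption is normality:

- (H5) no multiplier has $\omega_0=0$.

If $S=\mathcal C=\mathbb R^n$, then (H5) is automatic, and there is at most one multiplier with $\omega_0=1$. We call $u_*$ a *$\mu$-optimal control* if it arises from data satisfying (H1) to (H5), for some $n$ and $m$.

**Theorem 1.** *Let $\mu$ be a modulus.*

1. *If $\mu$ is log-Lipschitz, all $\mu$-optimal controls are Hölder continuous with every exponent below $1$. Otherwise, some $\mu$-optimal controls are essentially unbounded.*
2. *Some $\mu$-optimal control has a jump if and only if $\lim\lambda=\infty$.*
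3. *All $\mu$-optimal controls are Lipschitz if and only if $k$ is bounded.*

The regularity assertions all follow from one estimate.

**Theorem 2.** *Assume (H1) to (H5). For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that every interval $I\subseteq[0,1]$ of length $h$ satisfies*
$$\operatorname{osc}(u_*,I)\le C_\varepsilon\Big(h+\int_I|u_*|\Big)\exp\big(\varepsilon k(h^3)\big). \tag{3}$$

*Proof.* The estimate is trivial for intervals of length bounded below. By compactness, it suffices to prove it for the intervals contained in some neighborhood of a given $t_*\in[0,1]$.

*Step 1: choice of correction times.* Let $E'$ be the set of Lebesgue points of $u_*$ in $E\setminus\{0,1,t_*\}$. Write $G_\tau=G(\tau,\xi_*(\tau))$, and let $V$ be the span of the ranges of the maps $M_{1,\tau}G_\tau$, $\tau\in E'$.

If the convex cone $V-\mathcal C$ were not $\mathbb R^n$, some covector $p\ne0$ would be nonpositive on it. Then $\omega_0=0$ and $\omega(t)=pM_{1,t}$ would form a multiplier, contrary to (H5). So $V-\mathcal C=\mathbb R^n$.

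Choose distinct $\tau_1,\dots,\tau_N\in E'$ such that the map
$$Lw=\sum_iM_{1,\tau_i}G_{\tau_i}w_i,\qquad w\in(\mathbb R^m)^N,$$
has range $V$. Let $D,\Lambda,F$ be associated with $\mathcal C$ as in Section 2. Write each coordinate vector of $\mathbb R^n$, and its negative, as $Lw-\Lambda v$ with $v\in D$. Combining these representations with the positive and negative parts of the coordinates of $z$ as coefficients, we get continuous maps $w(z)$ and $v(z)\in D$, both $O(|z|)$, such that
$$Lw(z)-\Lambda v(z)=z. \tag{4}$$

Choose $t_0<t_1$ in $E$ so that $[t_0,t_1]$ is a neighborhood of $t_*$ in $[0,1]$ containing no $\tau_i$. We can make
$$\theta=\int_{t_0}^{t_1}(1+|u_*|)$$
as small as we wish, and we take $\theta\le1$.

*Step 2: averaging.* Let $I=[s,s+h]\subseteq[t_0,t_1]$, and put
$$\Delta=\operatorname{osc}(u_*,I),\qquad q=h+\int_I|u_*|,\qquad \kappa=k(h^3).$$
We may assume that $\Delta\ge h$, since otherwise (3) is clear. Then $h^3\le qh\Delta$.

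Let $\tilde u$ be obtained by replacing $u_*$ by its mean on $I$. Let $x_1$ and $x_2$ be the solutions for $u_*$ and $\tilde u$ that start from the same arbitrary point at time $t_0$. For $t\ge s$ we have $x_1-x_2=a_1+a_2$, where
$$\begin{aligned}
a_1(t)&=\int_s^t\big[f(\tau,x_1)-f(\tau,x_2)+(G(\tau,x_1)-G(\tau,x_2))u_*\big]\,d\tau,\\
a_2(t)&=\int_s^tG(\tau,x_2)(u_*-\tilde u)\,d\tau .
\end{aligned}$$
On $I$ we have $|a_2|\le Ch\Delta$. For $t\ge s+h$ we may subtract the constant $G(s,x_2(s))$ from $G(\tau,x_2)$, because $u_*-\tilde u$ has mean zero. Since $x_2$ moves by at most $Cq$ on $I$, this gives
$$|a_2(t)|\le C\mu(q)h\Delta\le C\kappa qh\Delta\qquad (t\ge s+h).$$
By (1), there is a constant $C_0$, depending only on $f$ and $G$, such that for $s\le t\le t_1$
$$\begin{aligned}
|a_1(t)|&\le C_0\kappa\int_s^t(|a_1|+|a_2|+h^3)(1+|u_*|)\\
&\le C_0\kappa\int_s^t|a_1|(1+|u_*|)+C(1+\kappa)^2qh\Delta .
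\end{aligned}$$
Gronwall's inequality now yields, uniformly in the starting point,
$$|x_1(t_1)-x_2(t_1)|\le\delta:=C(1+\kappa)^2e^{C_0\kappa\theta}qh\Delta. \tag{5}$$

*Step 3: restoring the terminal constraint.* For small $w$, let $u^w$ be obtained from $\tilde u$ by adding $w_i/|w_i|$ on $[\tau_i-|w_i|,\tau_i]$ whenever $w_i\ne0$. These intervals are disjoint from each other and from $[t_0,t_1]$. The control $u^w$ and its trajectory $\xi^w$ depend continuously on $w$.

Since $\tau_i$ is a Lebesgue point, the integral of $|u_*|$ over the $i$-th interval is $O(|w_i|)$. Consider two solutions that enter this interval at the same point $x'$, one with the added term and one without. Both stay within $O(|w_i|)$ of $x'$. So at time $\tau_i$ they differ by $G_{\tau_i}w_i+o(|w_i|)$, as $(x',w_i)\to(\xi_*(\tau_i),0)$.

Now pass through the times $0,t_0,t_1,\tau_1,\dots,\tau_N,1$ in increasing order. Between consecutive times, the transition map is a reference flow map, up to either this needle term or the error (5). By (H4), there is a constant $C_1>0$ such that
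$$|\xi^w(1)-\xi_*(1)-Lw|\le C_1\delta+o(|w|+\delta)$$
as $|w|+\delta\to0$, uniformly in $I$.

Put $T(z)=\xi^{w(z)}(1)-F(v(z))$. By (4), there is a $\delta_0>0$ such that, if $\delta\le\delta_0$, the continuous map $z\mapsto z-T(z)$ sends the ball $|z|\le2C_1\delta$ into itself. Brouwer's theorem gives a zero $z$ of $T$ in this ball. The control $u^{w(z)}$ is then admissible, and
$$0\le J(u^{w(z)})-J(u_*)\le-\tfrac12h\Delta^2+C\delta .$$
Thus $h\Delta^2\le C\delta$. This also holds if $\delta>\delta_0$, because $h\Delta^2\le\|u_*\|^2$.

By (5), it follows that $\Delta\le C(1+\kappa)^2e^{C_0\kappa\theta}q$. Taking $C_0\theta\le\varepsilon/2$ proves (3). $\diamond$

*Proof of Theorem 1.* The factor $q=h+\int_I|u_*|$ is always $O(h^{1/2})$.

If $\mu$ is log-Lipschitz, (3) gives $\operatorname{osc}(u_*,I)\le C_\varepsilon qh^{-\varepsilon}$ for every $\varepsilon>0$. By Campanato's theorem $u_*$ is bounded, so $q=O(h)$. A second application gives every Hölder exponent below $1$. If $k$ is bounded, it gives the exponent $1$.

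If $\liminf\lambda<\infty$, (3) gives a sequence $h_j\to0$ such that $\operatorname{osc}(u_*,I)\le Ch_j^{1/4}$ for all intervals of length $h_j$. This is impossible for intervals centered at a jump.

The remaining assertions follow from the examples below. Unbounded controls are provided by Theorem 3(1), and jumps by Theorem 4. If $\mu$ is log-Lipschitz and $k$ is unbounded, Theorem 3(2) with $\varepsilon(h)=k(h)^{-1/2}$ provides a non-Lipschitz control. $\diamond$

## 4 Unbounded controls with smooth flow maps

Our first examples have the form
$$\dot x=u,\qquad\dot y=g(t,x,y),\qquad x(0)=y(0)=0,\qquad J(u)=\tfrac12\|u\|^2+y(1), \tag{6}$$
with $S=\mathbb R^2$. Their optimal controls are unique, because
$$J(u)\ge J(u_*)+\tfrac14\|u-u_*\|^2\qquad\text{for all }u\in L^2. \tag{7}$$

**Theorem 3.** *In each of the following cases there is a problem (6) satisfying (H1) to (H5) with $E=[0,1]$, as well as (7). All its reference flow maps are $C^\infty$ diffeomorphisms of $\mathbb R^2$, and $u_*$ is the first component of its adjoint vector.*

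1. *Suppose that $\limsup\lambda=\infty$, and let $K\subseteq[0,1]$ be nonempty, closed and nowhere dense. Then $u_*$ can be made smooth off $K$ and essentially unbounded near every point of $K$.*
2. *Suppose that $\mu$ is log-Lipschitz, and let $\varepsilon(h)>0$ tend to $0$ with $h$. Then $u_*$ can be made to satisfy $\operatorname{osc}(u_*,I)\ge c\,h\exp(\varepsilon(h)k(h))$, with $c>0$, on a sequence of intervals $I$ whose lengths $h$ tend to $0$.*

If $k$ is unbounded and $k(h^3)=O(k(h))$, part (2) shows that the number $\varepsilon$ in (3) cannot be replaced by a function of $h$ that tends to zero and is independent of the problem.

*Proof.* In case (2), put $K=\{0\}$. Take a sequence in $K$ that visits each point of a countable dense subset infinitely often. Since $K$ is closed and nowhere dense, we can choose inductively disjoint intervals
$$I_j=[t_j-2\tau_j,\,t_j+2\tau_j]\subseteq(0,1)\setminus K,\qquad j\ge1,$$
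with $I_j$ contained in the $1/j$-neighborhood of the $j$-th term of the sequence.

*The parameters.* We need positive numbers $\rho_j\le1$, $h_j\le\tau_j$, $A_j$ and $\ell_j$ such that
$$A_jh_j^{1/2}\le2^{-j-3}\rho_j,\qquad \frac{A_j}{h_j}\Big(1+A_j+\frac{\rho_j}{h_j}\Big)\le3e^{\ell_j},\qquad \ell_j\rho_j\le\tau_j^2,\qquad \ell_j\le\tau_jk(\rho_j). \tag{8}$$

In case (1), take $h_j=\rho_j^4$, $A_j=\rho_j^{-1/2}$ and $\ell_j=8\log(1/\rho_j)$. The last inequality reads $\lambda(\rho_j)\ge8/\tau_j$, which holds for arbitrarily small values of $\rho_j$. The others hold for all small $\rho_j$.

In case (2), take $\rho_j=h_j$, $\ell_j=\varepsilon(h_j)k(h_j)$ and $A_j=h_je^{\ell_j}$. Since $\varepsilon(h)k(h)=o(\log(1/h))$, all the inequalities hold for small $h_j$.

Fix a nonzero smooth function $\varphi$ supported in $(-\frac12,\frac12)$, with $|\varphi|\le1$, and put
$$u_j(t)=A_j\varphi\Big(\frac{t-t_j}{h_j}\Big),\qquad \beta_j(t)=\beta\Big(\frac{t-t_j}{\tau_j}\Big),\qquad u_*=\sum_ju_j,\qquad x_*(t)=\int_0^tu_* .$$
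Then $\|u_j\|\le2^{-j-3}\rho_j$, and $u_*$ has the behavior asserted in (1) or (2).

*The vector field.* Write $X=x-x_*(t)$, and define
$$g(t,x,y)=\sum_j\Big(-\ell_j\beta_j'(t)\,\sigma_{\rho_j}(y)+e^{-\ell_j}u_j'(t)\,\sigma_{\rho_j}(X)\Big).$$
The $j$-th summand is smooth and vanishes for $t\notin I_j$. By the second and third inequalities of (8), the summands are uniformly Lipschitz in $(t,x)$. Hence $g$ is bounded and Lipschitz in $(t,x)$. By the fourth inequality and (1), for $t\in I_j$,
$$|g(t,x,y)-g(t,x,y')|\le Ck(\rho_j)\min(|y-y'|,\rho_j)\le C\mu(|y-y'|).$$
So (H1) holds, and (H2) follows from $\mu\le\mu_0$.

*The effect of one interval.* Let $c_j$ be the time-$\ell_j$ flow of the vector field $-\sigma_{\rho_j}$. Then $c_j(y)=e^{-\ell_j}y$ for $|y|\le\rho_j$, and $c_j^{-1}$ has Lipschitz constant at most $e^{\ell_j}$.

Take any control $u$. During $I_j$, the system first applies $c_j$ to $y$, then adds $e^{-\ell_j}D_j$, where
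$$D_j=\int u_j'\,\sigma_{\rho_j}(X)=-\int u_j\,\sigma_{\rho_j}'(X)\dot X,$$
and finally applies $c_j^{-1}$. If $y_j$ is the value of $y$ on entering $I_j$, the increment of $y$ over $I_j$ is therefore
$$d_j=c_j^{-1}\big(c_j(y_j)+e^{-\ell_j}D_j\big)-y_j .$$
It follows that
$$|d_j|\le|D_j|\ \text{ always},\qquad d_j=D_j\ \text{ if }|y_j|+|D_j|\le\rho_j. \tag{9}$$

*Optimality.* Let $\eta=\|u-u_*\|=\|\dot X\|$. Then $|X|\le\eta$ and $|D_j|\le\|u_j\|\eta$. Since $\dot y=0$ outside the intervals, $y_j$ is the sum of the increments over the intervals to the left of $I_j$. So (9) gives
$$|y_j|+|D_j|\le\sum_i\|u_i\|\,\eta\le\eta .$$
If $\eta\le\rho_j$, it follows that $d_j=-\int u_j\dot X$. If $\eta>\rho_j$, then
$$\Big|d_j+\int u_j\dot X\Big|\le2\|u_j\|\eta\le2^{-j-2}\eta^2 .$$
Consequently
$$J(u)-J(u_*)=\tfrac12\eta^2+\sum_j\Big(d_j+\int u_j\dot X\Big)\ge\tfrac14\eta^2 .$$

*The reference flow.* If $u=u_*$, then $X$ is constant, whatever the initial condition. So $D_j=0$, and each complete interval $I_j$ acts as the identity in the coordinates $(X,y)$. In these coordinates, $\Phi_{t,s}$ is thus a composition of at most two flow maps of bounded smooth vector fields. Hence it is a $C^\infty$ diffeomorphism.

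For small $(X,y)$ we have $\frac d{dt}(e^{\ell_j\beta_j}y)=u_j'X$ on $I_j$. Therefore the covector $\omega(t)=-(0,1)M_{1,t}$ is
$$\omega(t)=\Big(u_*(t),\,-\exp\sum_j\ell_j\beta_j(t)\Big),$$
and $(1,\omega)$ is a multiplier. $\diamond$

## 5 Refraction and other prescribed singularities

The singularities above consist of narrow spikes. We now show that, if $\lim\lambda=\infty$, the optimal control itself can be prescribed. As in the treatment of Snell's law in [5], the singular times are removed from the time set.

**Theorem 4.** *Suppose that $\lim\lambda=\infty$. Let $K\subseteq(0,1)$ be a compact null set. Let $u_*$ be a real function, compactly supported in $(0,1)$ and smooth off $K$, that belongs to the Sobolev space $W^{\delta,2}$ for some $\delta\in(0,1)$.*

*Then there is a problem (2), with $n=4$, $m=1$, $G$ constant and $S=\mathbb R^4$, for which $u_*$ satisfies (H1) to (H5) with $E=[0,1]\setminus K$, as well as (7). The maps $M_{t,s}$ are invertible, and $u_*$ is the first component of the adjoint vector.*

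For example, $u_*$ can be a smooth cutoff times $\operatorname{sgn}(t-\frac12)$, times a Cantor staircase, or times $|t-\frac12|^{-\gamma}$ with $0<\gamma<\frac12$. Larger values of $\gamma$ are excluded by finiteness of the cost.

*Proof.* Let $d:[0,1]\to[0,1]$ be smooth, with zero set $K$ and $|d'|\le1$. Put $x_*(t)=\int_0^tu_*$. The state will be $(x,y,z,w)$, and we write
$$X=x-x_*(t),\qquad Z=z-x_*(t).$$
The variable $y$ will make $u_*$ an extremal, $z$ will detect deviations near $K$, and $w$ will record and magnify them.

Put $\alpha=4+3/\delta$, and fix an odd integer $N\ge42\alpha$. A small constant $c\in(0,1)$ will be chosen in Step 5.

*Step 1: the first-order term.* For $j\ge0$, let
$$R_j=\beta(2^jd)\,u_*,\qquad u_j=R_j-R_{j+1}.$$
The $u_j$ are smooth, and they are the products of $u_*$ with a locally finite partition of unity on $E$. Moreover $\|R_j\|_{W^{\delta,2}}\le C2^j$, since $\beta(2^jd)$ has Lipschitz norm $O(2^j)$.

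Let $B_j=1+\sup|u_j''|+\sup|u_j'|(1+|u_*|)$. Since $k\to\infty$, we can choose decreasing numbers $\rho_j\le2^{-j-1}$ with
$$B_j\le2^{-j}\min\big(k(\rho_j),\rho_j^{-1/2}\big). \tag{10}$$
Define
$$g(t,x)=\sum_ju_j'(t)\,\sigma_{\rho_j}(X).$$
Between points at distance $r$, the $j$-th term changes by at most $CB_j\min(r,\rho_j)\le C2^{-j}\mu(r)$. It is also bounded by $2B_j\rho_j\le 2^{1-j}$. So $g$ is of class $C^\mu$.

*Step 2: the magnifying flow.* Put $\zeta(r)=\log\log(1/|r|)$ for $0<|r|<1/e$, and $\zeta(r)=0$ for $|r|\ge1/e$. Fix a smooth function $\chi$ with $0\le\chi'\le\frac14$, equal to $0$ for $\zeta\le1$ and to $\log N$ for large $\zeta$.

Let $p$ be a smooth, positive, nondecreasing function on $[0,\infty)$ that tends to infinity, and put $\nu(r)=p(\zeta(r))$. We require that $|p'|,|p''|\le(4\sup|\beta'|\log N)^{-1}$, and that
$$\nu(r)\le2^{j-4}\quad\text{whenever }|r|\ge(c\rho_j)^{42\alpha},\ j\ge0, \tag{11}$$
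$$(1+\nu(r))\big(1+U(\nu(r))\big)\le C\lambda(|r|)\quad\text{for }0<|r|<1/e. \tag{12}$$
Here $U(v)=\sup\{|u_*(t)|:d(t)\ge1/v\}<\infty$, with $\sup\emptyset=0$.

Such a $p$ exists. Indeed, for a suitable $C$, conditions (11) and (12) only ask that $p$ lie below a function that has positive infimum and tends to infinity. One can take a small constant plus a sum of small, widely spaced smooth steps. Notice that $\nu\le1+\zeta$.

Define
$$b(t,\zeta)=\chi(\zeta)\,\beta\big(p(\zeta)d(t)\big),\qquad H_t(r)=\operatorname{sgn}(r)\,|r|^{\exp(-b(t,\zeta(r)))},\qquad H_t(0)=0 .$$
In the coordinate $\zeta$, the map $H_t$ is $\zeta\mapsto\zeta-b$, and $|b_\zeta|\le\frac12$. So $H_t$ is an increasing homeomorphism of $\mathbb R$. It is continuous in $(t,r)$, smooth for $r\ne0$, and satisfies $|r|\le|H_t(r)|\le|r|^{1/N}$ for $|r|\le1$. Let
$$a(t,r)=-\frac{\partial_tH_t(r)}{\partial_rH_t(r)}=-r\log(1/|r|)\,\frac{b_t}{1-b_\zeta},\qquad a(t,0)=0 .$$
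The following properties hold, with constants $C$ and $r_0>0$ independent of $c$ and $p$.

- (P1) $a(t,r)=0$ unless $1<\nu(r)d(t)<2$ and $0<|r|<1/e$.
- (P2) $H_t(r)=r$ if $\nu(r)d(t)\ge2$, and $H_t(r)=r^{1/N}$ if $\nu(r)d(t)\le1$ and $|r|\le r_0$.
- (P3) For $0<|r|<1/e$, we have $|a/r|+|\partial_ra|\le C(1+\nu(r))\log(1/|r|)$ and $|\partial_ta|\le C$. In particular, $|a|\le C\min(1,|r|^{1/2})$ everywhere.
- (P4) $0<\partial_r(H_t^N)\le2N$ for $0<|r|\le1$.

The first two are immediate. For (P3), use $r\log(1/|r|)\,\zeta'(r)=-1$ together with
$$b_t,\ b_{t\zeta}=O(1+p),\qquad b_{tt}=O((1+p)^2),\qquad b_{\zeta\zeta}=O(1).$$
For (P4), use $\partial_r(H_t^N)=NH_t^Ne^{-b}(1-b_\zeta)/r$.

Since $\nu(r)\to\infty$ as $r\to0$, (P2) shows that $H_t$ is the identity near $0$ for each $t\in E$.

*Step 3: the system.* Let $\Sigma$ be the set of $(t,z)\in[0,1]\times\mathbb R$ such that $Z=0$ or $\nu(Z)d(t)\ge1$, and put
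$$P(t,z)=\min\big(1,\operatorname{dist}((t,z),\Sigma)\big)^2 .$$
This function is bounded and Lipschitz, and $0\le P\le Z^2$. Our system is
$$\dot x=u,\qquad\dot y=g(t,x),\qquad\dot z=u+a(t,Z),\qquad\dot w=a(t,w)+P(t,z).$$
It starts at the origin, and its terminal cost is the smooth function
$$\psi=y+QH_1(w),\qquad Q=\|u_*\|/c .$$
The reference trajectory is $(x_*,0,x_*,0)$.

By (P1), the function $(t,z)\mapsto a(t,z-x_*(t))$ is smooth where $Z\neq0$, and $|\dot x_*|\le U(\nu(Z))$ wherever $\partial_ra\ne0$. So (P3), (12) and Lemma 1 show that it is of class $C^\mu$. The same holds for $a(t,w)$. This proves (H1), and (H2) follows from $\mu\le\mu_0$.

Along any solution, $H_t(w(t))^N$ is continuous. It vanishes where $w=0$, and has derivative $\partial_r(H_t^N)P\ge0$ elsewhere. Hence
$$H_t(w(t))^N\ \text{ is nondecreasing, with increments at most }2N\textstyle\int P\ \text{ while }|w|\le1. \tag{13}$$

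*Step 4: the reference flow.* Let $u=u_*$, let $s\le t$ belong to $E$, and start near $\xi_*(s)$. Then $X$ and $H_\tau(Z(\tau))$ are constant in $\tau$. Only finitely many $u_j$ are nonzero at $s$ or $t$, so
$$y(t)=y(s)+(u_*(t)-u_*(s))X,\qquad Z(t)=Z(s).$$
At any intermediate time $\tau$ with $P\ne0$, (P2) gives $Z(\tau)=Z(s)^N$. Thus $P\le Z(s)^{2N}$ throughout. By (13),
$$0\le w(t)^N-w(s)^N\le2NZ(s)^{2N},$$
and taking $N$-th roots gives $w(t)=w(s)+O(Z(s)^2)$.

So (H4) holds, and $M_{t,s}$ is a shear. The multiplier is $\omega_0=1$, $\omega(t)=(u_*(t),-1,0,-Q)$.

*Step 5: optimality.* Let $\eta=\|u-u_*\|>0$. Integration by parts gives
$$J(u)-J(u_*)=\tfrac12\eta^2+D+QH_1(w(1)),\qquad D=\sum_j\int u_j\big(1-\sigma_{\rho_j}'(X)\big)\dot X .$$
Here $|D|\le\|u_*\|\eta$, and $w\ge0$ by (13). So (7) holds if $\eta\ge4\|u_*\|$.

Suppose that $\eta<4\|u_*\|$, and put $\theta=c\eta$. All constants below are independent of $u$, $c$ and $p$. We may therefore choose $c$, before choosing $p$, so that $\theta$ is as small as is needed.

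Let $i$ be the least index with $\rho_i<\eta$. Then $c\rho_i\le\theta\le2^{-i}$. Since $|X|\le\eta$, the terms of $D$ with $j<i$ vanish, and
$$D=\int R_i\dot X+\sum_{j\ge i}\int u_j'\,\sigma_{\rho_j}(X).$$
Let $V=\{t:d(t)<2^{2-i}\}$. There are two cases.

*Case 1: $X$ varies by at most $\theta^\alpha$ on each component of $V$.* Divide $[0,1]$ into equal intervals of length $h\in[\frac12\theta^{3/\delta},\theta^{3/\delta}]$. Those that meet the support of $R_i$ lie in $V$. Let $\bar R$ be the step function formed by the means of $R_i$ on these intervals. The fractional Poincaré inequality gives
$$\|R_i-\bar R\|\le Ch^\delta2^i\le C\theta^2 .$$
Also $|\int\bar R\dot X|\le C\theta^\alpha/h\le C\theta^4$. Hence $|\int R_i\dot X|\le C\theta^2$.

For $j\ge i$, the function $u_j'$ is supported in $V$ and has integral zero on each component. So (10) gives
$$\Big|\int u_j'\,\sigma_{\rho_j}(X)\Big|\le B_j\min(\theta^\alpha,4\rho_j)\le2B_j\rho_j^{1/2}\theta^{\alpha/2}\le2^{1-j}\theta^2 .$$
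Therefore $|D|\le Cc^2\eta^2\le\frac14\eta^2$ for small $c$, and (7) follows.

*Case 2: $X$ varies by more than $\theta^\alpha$ on some component of $V$.* Put $\varepsilon=\theta^{3\alpha}$. We have $\dot X=\dot Z-a(t,Z)$. If $|Z|<\varepsilon$ held throughout that component, $X$ would vary there by at most $2\varepsilon+C\varepsilon^{1/2}<\theta^\alpha$. So $|Z(t_0)|\ge\varepsilon$ for some $t_0\in V$.

The functions $x_*$ and $z(\cdot)$ are Hölder continuous with exponent $\frac12$ and constant $C$. Hence every point $(t,z)$ within $2\varepsilon^3$ of $(t_0,z(t_0))$ satisfies
$$|z-x_*(t)|\ge\varepsilon-C\varepsilon^{3/2}\ge\varepsilon^{14},\qquad d(t)\le2^{3-i}.$$
Since $\varepsilon^{14}\ge(c\rho_i)^{42\alpha}$, (11) shows that, for these $t$,
$$\nu(r)d(t)\le\tfrac12\qquad\text{whenever }|r|\ge\varepsilon^{14}. \tag{14}$$
In particular, none of these points lies in $\Sigma$.

Let $T\subseteq[0,1]$ be a closed interval of length $\varepsilon^7$ containing $t_0$. For $t\in T$, the point $(t,z(t))$ is within $C\varepsilon^{7/2}\le\varepsilon^3$ of $(t_0,z(t_0))$. So $P\ge\varepsilon^6$ on $T$. By (14), (P1) and (P3), we also have $|a(t,r)|\le C\varepsilon^7$ for all $t\in T$ and all $r$.

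Thus $\dot w\ge\frac12\varepsilon^6$ on $T$, and $w(t')\ge\frac12\varepsilon^{13}\ge\varepsilon^{14}$ at the right endpoint $t'$ of $T$. Now (13), (14) and (P2) give
$$H_1(w(1))\ge H_{t'}(\varepsilon^{14})=\theta^{42\alpha/N}\ge\theta .$$
So $QH_1(w(1))\ge\|u_*\|\eta\ge|D|$, and (7) holds in this case too. $\diamond$

*Remark 1.* Differentiability of the flow cannot be omitted from Theorem 2. Take $\mu(r)=r\log(1/r)$ near $0$, and repeat the construction with a *bounded* function $p$ such that $\sup p>2/d(1)$. Then (12) still holds, $H_1$ is still smooth, and only Step 4 is lost. So every $u_*$ allowed in Theorem 4, including those with jumps, is optimal for a log-Lipschitz problem with free endpoint that satisfies (H1) to (H3).

## 6 The remaining components of the adjoint vector

Theorem 2 controls the product $\omega G=\omega_0u_*^T$. Our last result shows that it cannot be extended to the whole adjoint vector. Recall that a function is *of Baire class one* if it is a pointwise limit of continuous functions.

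**Theorem 5.** *If (H1) to (H4) hold with $E=[0,1]$, every adjoint vector is of Baire class one.*

*Conversely, suppose that $k$ is unbounded and that $\pi:[0,1]\to\mathbb R$ is of Baire class one. Then some problem with $n=3$ satisfies (H1) to (H5) with $E=[0,1]$ and has adjoint vector $(0,\pi(t),-1)$.*

*Proof.* For each vector $v$,
$$\omega(t)v=\lim_{j\to\infty}j\,\omega(1)\big(\Phi_{1,t}(\xi_*(t)+v/j)-\xi_*(1)\big),$$
and each term is continuous in $t$. This proves the first assertion.

For the converse, take smooth functions $\pi_j\to\pi$ pointwise, $j\ge1$. Choose $1\ge r_0>r_1>\cdots>0$ with $r_j\le r_{j-1}/2$ and $\|\pi_j\|_{C^2}\le k(r_{j-1})$. Let $\theta_j$ be the piecewise linear hat function that equals $1$ at $r_j$ and vanishes outside $(r_{j+1},r_{j-1})$. Put
$$W(t,y)=y\sum_j\theta_j(|y|)\,\pi_j(t).$$
Then $W(t,y)=\pi(t)y+o(|y|)$ for each $t$. Since $|r\theta_j'(r)|\le2$, Lemma 1 with $Z=y$ shows that $\partial_tW$ is of class $C^\mu$.

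Consider the system
$$\dot x=u,\qquad\dot y=0,\qquad\dot z=\partial_tW(t,y),$$
starting at the origin, with $\psi=z-\pi(1)y$ and $S=\mathbb R^3$. Its solutions are unique, and its optimal control is $0$. The reference flow map $\Phi_{t,s}$ adds $W(t,y)-W(s,y)$ to $z$, so it is differentiable at the origin. The adjoint vector is $-\nabla\psi\,M_{1,t}=(0,\pi(t),-1)$. $\diamond$

A function of Baire class one has a dense set of points of continuity. So, when $E=[0,1]$, the times near which an adjoint vector is unbounded form a closed nowhere dense set. The restriction on $K$ in Theorem 3(1) is therefore necessary as well as sufficient.
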